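# Disentanglement with Spare Neurons: A Theory of Pure, Sparse and Dense Selectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegativity and energy efficiency make a *linear* neural code disentangle bounded, independent task factors. Linearity is automatic when $k$ factors are encoded by $k$ neurons, but a single spare neuron allows nonlinear codes. Here we determine what efficient nonlinear codes look like when there are $r=o(k)$ spare neurons. The answer depends on the tails of the factors. For bounded or light-tailed factors, every near-optimal code is asymptotically linear and disentangled. For factors with Gaussian or heavier tails, the least energy per neuron is asymptotic to $\log(k/r)/\kappa$, where $\kappa$ is the maximum of $I(x)/x^2$ and $I$ is the Cramér rate function. The position of this maximum sets how many factors a neuron mixes. Laplace factors are mixed densely, while skewed factors with exponential tails are mixed about $\log(k/r)$ at a time. The same constraints can therefore enforce pure, sparse or dense selectivity, even when the factors are independent.

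## 1 Introduction

Some neurons respond to one task variable, some to a handful, and some to many. Whittington et al. (2023) gave a normative account of the first kind. They considered a nonnegative population from which bounded, independent factors are read out linearly, and proved that the linear code of least activity energy devotes each neuron to one factor.

A corrigendum to that paper shows that the word "linear" matters. With more neurons than factors, the read-out has a nullspace, and nonlinear activity in this nullspace can keep firing rates nonnegative more cheaply than a bias can. The corrigendum gives an entangled code for two uniform factors that halves the energy of the best linear code.

That example doubles the number of neurons. What happens when only a few are spare? The question has two parts. For bounded factors, we would like to know whether disentanglement survives. For unbounded factors the linear theory can say nothing, since no linear code of a Gaussian or Laplace variable is nonnegative. Yet one spare neuron is enough to encode any number of such factors.

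We 1) prove that disentanglement survives asymptotically for light-tailed factors, with no restriction on the encoder; 2) find the least energy, with its sharp constant, for light and for heavier tails; 3) identify the degree of mixing in all near-optimal codes; and 4) show that for uniform factors *exact* disentanglement fails at every population size strictly between $k$ and $2k$.

Earlier work is discussed in Appendix A.1, and all proofs are in Appendix A.2.

## 2 Nonlinear disentanglement with light-tailed factors

**Setting.** The task factors $e_1,\dots,e_k$ are independent copies of a fixed random variable $\xi$ with mean $0$ and variance $1$. A *code* is any square-integrable function $z(e)\in\mathbb R^n$, together with a read-out, such that
$$z\ge0,\qquad Wz+b=e\ \text{ almost surely},\qquad \|W\|_F^2=k .$$
Its energy is $\mathcal E(z)=\mathbb E\|z\|^2/k$, and $\mathcal E^*$ is the infimum over all codes with $n$ neurons.

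This is the problem of Whittington et al. (2023, Theorem 2) without linearity or boundedness. Data $De$, where $D$ has orthonormal columns, reduce to it on replacing $W$ by $D^TW$. For factor variance $\sigma^2$ and read-out norm $\|W\|_F^2=K$, rescaling shows that the least total energy is $\sigma^2k^2\mathcal E^*/K$.

We write
$$n=k+r,\qquad \delta=r/k,\qquad L=\log(k/r).$$
Limits are taken along any sequence with $r\ge1$ and $k/r\to\infty$. This includes the case of one spare neuron.

We measure entanglement by the fraction of variance left unexplained when each neuron is regressed on its best single factor:
$$\operatorname{Ent}(z)=\frac{\sum_j\min_{i,\alpha,\alpha'}\mathbb E(z_j-\alpha e_i-\alpha')^2}{\sum_j\operatorname{Var}(z_j)} .$$
The tails of $\xi$ are described by $H(x)=-\log\mathbb P(\xi\le-x)$ and $H(-x)=-\log\mathbb P(\xi\ge x)$, for $x>0$.

**Theorem 1.** Suppose that, after possibly replacing $\xi$ by $-\xi$, one of the following holds.

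(i) The number $a=-\operatorname{ess\,inf}\xi$ is finite and at most $\operatorname{ess\,sup}\xi$. In this case put $q=a$.

(ii) $H$ is finite, and there is $p>2$ such that, for large $x$, $H(x)/x^p$ is nondecreasing and $H(-x)\le H(x)$. In this case put $q=\sup\{x>0:H(x)\le L\}$.

Then $\mathcal E^*=1+q^2+o(1)$. Moreover, there is $c_*>0$, depending only on the law of $\xi$, such that uniformly over all codes
$$\mathcal E(z)\ \ge\ 1+q^2+c_*\operatorname{Ent}(z)-o(1).$$
Thus codes within $o(1)$ of the least energy have $\operatorname{Ent}(z)\to0$. For uniform factors, the $o(1)$ in the display is at most $C\sqrt{r/k}$ for all $1\le r\le k$, with $C$ absolute. (Proof in A.2.4.)

Case (i) contains every distribution that is bounded on at least one side. For uniform factors the best linear code has energy $4$, so *any* code that does at least as well has $\operatorname{Ent}(z)=O(\sqrt{r/k})$.

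**Intuition.** A linear neuron needs a baseline large enough to cover its deepest possible dip. Spare neurons let baselines change from one stimulus to the next, but only along $r$ directions. In effect, $k/r$ neurons share each baseline, and it must cover a dip that occurs with probability $r/k$. The range in the linear theory is thereby replaced by a quantile. When tails are light, this quantile is shallower for one factor than for any mixture.

## 3 Mixed selectivity with heavier-tailed factors

When tails are heavier, averaging factors makes deep dips rarer. To quantify this, let
$$\Lambda(\theta)=\log\mathbb E\,e^{-\theta\xi}\in[0,\infty],\qquad I(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}.$$
Assume that $H(x)/x^2$ has finite limits as $x\to\pm\infty$. On $[-\infty,\infty]$ define
$$R(x)=\frac{I(x)}{x^2},\qquad R(0)=\frac12,\qquad R(\pm\infty)=\lim_{x\to\pm\infty}\frac{H(x)}{x^2}.$$
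This function attains its maximum $\kappa$ on a compact set $X_*$ (see A.2.5). Put $\rho=\sqrt{L/\kappa}$.

To describe tuning, take the polar decomposition $\mathbb E[ze^T]=OS$, where $O\in\mathbb R^{n\times k}$ has orthonormal columns and $S$ is positive definite. Row $j$ of $O$ gives the mixing weights of neuron $j$.

**Theorem 2.** Under this assumption,
$$\mathcal E^*=(1+o(1))\,\frac{\log(k/r)}{\kappa}.$$
Any sequence of codes with $\mathcal E(z)=(1+o(1))\mathcal E^*$ has the following properties.

(a) *The matrix $O$ describes the code.* We have $\|W-O^T\|_F^2=o(k)$, and $\mathbb E\|P(z-Oe)\|^2=o(k)$ for some orthogonal projection $P$ of rank $n-o(k)$.

(b) *The rescaled weights concentrate on $X_*$.* For every neighbourhood $V$ of $X_*$ in $[-\infty,\infty]$,
$$\sum_{j,i}O_{ji}^2\,\mathbf 1\{\rho\,O_{ji}\notin V\}=o(k).$$

(Proof in A.2.5 and A.2.6.)

**Intuition.** Suppose a neuron sums $N$ factors with weights $1/\sqrt N$. A dip of depth $t$ requires the factors to fall by $x=t/\sqrt N$ on average. This has probability about $e^{-NI(x)}=e^{-t^2R(x)}$. Equating this with $r/k$ gives $t^2=L/R(x)$, so the neuron should choose $N$ to maximise $R$. The theorem says that no nonlinear code does better.

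All but $o(k)$ rows of $O$ have norm $1-o(1)$, so (b) tells us how many factors a typical neuron mixes.

**Dense mixing.** If $X_*=\{0\}$, then $\mathcal E^*\sim2L$, and no set of $O(L)$ factors carries a fixed share of a typical neuron's squared weights. This is the case for Laplace factors, for Student $t$ factors of finite variance, and for densities proportional to $e^{-|x/s|^p}$ with $0<p<2$. All of these have $R(\pm\infty)=0$. They are also non-degenerate scale mixtures of Gaussians, so Jensen's inequality gives $\Lambda(\theta)>\theta^2/2$ for $\theta\ne0$, and hence $R(x)<1/2$ for $x\neq0$.

**Sparse mixing.** Suppose that $\Lambda$ is finite near $0$, that $R(\pm\infty)=0$, and that $\mathbb E\xi^3\ne0$. An asymmetric Laplace distribution is an example. Then
$$R(x)=\tfrac12+\tfrac16\,\mathbb E[\xi^3]\,x+O(x^2),$$
so $\kappa>1/2$ and $X_*$ is a compact subset of $\mathbb R\setminus\{0\}$. A typical neuron mixes $\Theta(\log(k/r))$ factors with comparable weights. If $X_*=\{x_*\}$, it mixes $(1+o(1))L/I(x_*)$ factors, with asymptotically equal weights of the same sign.

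**A transition at the Gaussian.** The densities $e^{-|x/s|^p}$ with $p>2$ satisfy Theorem 1(ii), with any exponent between $2$ and $p$. In this family, efficient codes therefore disentangle for $p>2$ and mix densely for $p<2$. At $p=2$ the problem is rotation invariant.

## 4 What spare neurons do

A familiar use of a spare neuron is to split one factor into ON and OFF channels, which keeps every neuron selective. Our asymptotically optimal codes instead use each spare neuron to *pool*. It reports the most extreme input in a large group, and the group is encoded relative to that value. Pooling wins for uniform factors too.

**Theorem 3.** Let the factors be uniform and let $0<r<k$. Among codes in which every neuron is a function of one factor, the least energy satisfies
$$\sqrt{\mathcal E}=2-(2-\sqrt2)\,r/k .$$
The unrestricted infimum is always strictly smaller. As $k/r\to\infty$,
$$\sqrt{\mathcal E^*}\le2-(3-o(1))\,r/k .$$
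(Proof in A.2.7.)

A pooling neuron thus saves about five times as much as an ON/OFF split. It also follows that Theorem 1 cannot be strengthened to exact disentanglement.

## 5 Discussion

**Heavy tails favour mixing.** Heavy-tailed sources are the ones that sparse coding is designed to separate (Olshausen & Field, 1996). A nonnegative population with few spare neurons does best to scramble them, because one factor's outlier would raise a baseline that many neurons pay for.

**Limitations.** We assume identically distributed factors, orthonormal mixing and exact read-out, and we say nothing about learning dynamics. Theorem 2 is asymptotic in $\log(k/r)$, so convergence may be slow, and it does not control the $o(k)$ population modes removed by $P$. Irregular tails are not covered, nor are tails such as $H(x)=x^2\log|x|$ that fall between our two hypotheses. For uniform factors we show that $4-\mathcal E^*$ lies between constant multiples of $r/k$ and $\sqrt{r/k}$, but we have not determined its order.

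## 6 Conclusion

With few spare neurons, an efficient nonnegative code tunes its neurons to the directions in which deep dips are rarest. For bounded factors these are the factor axes, and the linear theory holds asymptotically for all nonlinear codes. For heavier tails they can be mixtures, whose size is set by the rate function of a single factor.

## A Appendix

### A.1 Related work

**Linear codes.** Dorrell et al. (2025) replaced the independence assumption of Whittington et al. (2023) by a condition on the support of the factors. Dorrell et al. (2026) extended it to general linear mixing. Both results concern affine encoders. Zhou & Klindt (2026) prove axis alignment for nonnegative latents when $n=k$, and note that an unconstrained nullspace term appears when $n>k$. Our lower bounds control that term.

**Nonlinear codes.** The closest results are the corrigendum's example, with $n=2k$, and the nonlinear theory of Dorrell et al. (2026). The latter uses convexity at unlimited width to decide when one variable splits into ON and OFF channels. Dorrell (2026) derives local optimality conditions for the related dictionary learning objective. We study global optima for many factors at nearly minimal width, where the convex reformulation does not apply.

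**Borrowed ideas.** Using a little redundancy to reduce the range of coefficients is the idea behind Kashin representations (Lyubarskii & Vershynin, 2010). Gluskin & Litvak (2008) study the worst-case geometry of polytopes with $k+r$ vertices. Our pooling read-out is a classical positive basis (Davis, 1954), and rotating away outliers is standard in quantisation (Ashkboos et al., 2024). The shape of $\Lambda(\theta)/\theta^2$ plays a role analogous to that of $R$ in large deviations of random matrices (Augeri et al., 2021). Our proofs use Cramér's change of measure and standard inequalities found in Boucheron et al. (2013).

### A.2 Details of derivations

For a random vector $y$, write $\|y\|_2^2=\mathbb E\|y\|^2$. Constants $C$ never depend on $k$, $r$ or the code.

#### A.2.1 Proof that the nullspace has limited influence

Decompose any code as
$$z=\mu+Me+h,\qquad \mu=\mathbb Ez\ge0,\qquad M=\mathbb E[ze^T].$$
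Then $\mathbb Eh=0$ and $\mathbb E[he^T]=0$. Exact read-out gives $WM=I$ and $Wh=0$, so $h$ lies in the $r$-dimensional space $\ker W$. Also
$$k\,\mathcal E(z)=\|\mu\|^2+\|M\|_F^2+\|h\|_2^2. \tag{1}$$

Write $M=OS$, and let $m_j$ and $o_j$ be the rows of $M$ and $O$. Then $\|o_j\|\le1$ and $\sum_j\|o_j\|^2=k$. Put $d_j=m_j\cdot o_j=o_j^TSo_j\ge0$, so that $\sum_jd_j=\operatorname{tr}S$. Since $WO=S^{-1}$ and $s+1/s\ge2$ for $s>0$,
$$\|S^{-1}-I\|_F^2\le\|W-O^T\|_F^2=2k-2\operatorname{tr}S^{-1}\le2(\operatorname{tr}S-k). \tag{2}$$
In particular $\operatorname{tr}S\ge k$, and therefore
$$\|M\|_F^2=k+2(\operatorname{tr}S-k)+\|S-I\|_F^2\ge k+\|M-O\|_F^2. \tag{3}$$

We test nonnegativity against functions $\phi_j(e)$, which we call probes.

**Lemma 1.** If $\phi_j\ge0$, $\mathbb E\phi_j\le1$ and $\operatorname{Cov}(\phi)\preceq\gamma^2I$, then
$$\sum_j\mu_j\ge-\sum_jm_j\cdot\mathbb E[\phi_je]-\gamma\sqrt r\,\|h\|_2 .$$

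**Proof.** We have
$$0\le\mathbb E[\phi\cdot z]\le\sum_j\mu_j+\sum_jm_j\cdot\mathbb E[\phi_je]+\mathbb E[(\phi-\mathbb E\phi)\cdot h].$$
The projection of $\phi-\mathbb E\phi$ onto $\ker W$ has mean squared norm at most $\gamma^2r$. Apply Cauchy–Schwarz to the last term. ∎

#### A.2.2 Proof that product probes are weakly correlated

Fix a bounded function $\psi$ with $\mathbb E\psi(\xi)=0$ and $\mathbb E[\xi\psi(\xi)]=1$, and a number $c_0>0$ with $c_0\|\psi\|_\infty\le1/2$. Truncating, centring and rescaling the identity gives such a $\psi$, with $\mathbb E\psi(\xi)^2$ as close to $1$ as we wish.

A *tilt family* is a collection of bounded probability densities $f_c$, with respect to the law of $\xi$, such that
$$\mathbb E[\xi f_c(\xi)]=-c,\qquad\text{and}\qquad f_c=1-c\psi\ \text{ for }|c|\le c_0 .$$
When $H(c)<\infty$, one choice for $|c|>c_0$ is the *tail tilt*. It mixes the law of $\xi$ with its law conditioned on the tail event defining $H(c)$, in the proportion that gives mean $-c$. A tail tilt satisfies $f_c\le e^{H(c)}$.

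Given $T\ge1$, depths $t_j\in[0,T]$ and a cap $A\in(0,\infty]$, define
$$c_{ji}=t_jO_{ji},\qquad \Pi_j=\prod_if_{c_{ji}}(e_i),\qquad \omega_j=\frac{\Pi_j}{A+\Pi_j},\qquad \phi_j=(1-\omega_j)\Pi_j .$$
Then $\mathbb E\Pi_j=1$, $\mathbb E[\Pi_je]=-t_jo_j$ and $0\le\phi_j\le\min(\Pi_j,A)$.

**Lemma 2.** These probes satisfy Lemma 1 with $\gamma^2=CT^4\max_j\mathbb E\phi_j^2$, where $C$ depends only on $\psi$ and $c_0$.

**Proof.** Let $\Delta_{ji}$ be the change in $\phi_j$ when $e_i$ is replaced by an independent copy $e_i'$. For $\alpha\in\mathbb R^n$, the Efron–Stein inequality states that
$$\operatorname{Var}(\alpha\cdot\phi)\le\frac12\sum_i\mathbb E\Big(\sum_j\alpha_j\Delta_{ji}\Big)^2 .$$
The matrix $(c_{ji})$ has operator norm at most $T$. Hence every row and column sum of $(c_{ji}^2)$ is at most $T^2$. We bound the contributions of large and small entries separately, at the cost of a factor $2$.

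Each row and column has at most $(T/c_0)^2$ entries with $|c_{ji}|>c_0$. Since $\mathbb E\Delta_{ji}^2\le2\mathbb E\phi_j^2$, Cauchy–Schwarz bounds their contribution by $2(T/c_0)^4\sum_j\alpha_j^2\,\mathbb E\phi_j^2$.

For $|c_{ji}|\le c_0$, resampling multiplies $\Pi_j$ by $1+y_{ji}$, where
$$y_{ji}=\frac{c_{ji}v_i}{1-c_{ji}\psi(e_i)}\in[-\tfrac23,2],\qquad v_i=\psi(e_i)-\psi(e_i').$$
Direct substitution gives
$$\Delta_{ji}=(1-\omega_j)\phi_j\,\Gamma_{ji},\qquad \Gamma_{ji}=\frac{y_{ji}}{1+\omega_jy_{ji}} .$$
Set $\Gamma_{ji}=0$ at the large entries. Then $|\Gamma_{ji}-c_{ji}v_i|\le Cc_{ji}^2$ for all $j,i$. The matrix $(c_{ji}v_i)$ has norm at most $2\|\psi\|_\infty T$, and by the Schur test the remainder has norm at most $CT^2$. So $\|\Gamma\|_{\rm op}\le CT^2$ pointwise, and the small entries contribute at most $CT^4\sum_j\alpha_j^2\,\mathbb E\phi_j^2$. ∎

#### A.2.3 The pooling construction

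Partition $\{1,\dots,k\}$ into $r$ pools of size at most $\lceil k/r\rceil\le2e^L$. For an invertible $k\times k$ matrix $B$ with unit rows, put $y=Be$. For each pool $\mathcal P$, put $g_{\mathcal P}=\max_{j\in\mathcal P}(-y_j)_+$.

**Lemma 3.** Suppose $\|g_{\mathcal P}\|_2\le\bar g$ for every pool, and that $\bar g$ and $\|B\|_{\rm op}$ are $O(\sqrt L)$. Then
$$\mathcal E^*\le\|B^{-1}\|_{\rm op}^2\,(1+\bar g^2+o(1)).$$

**Proof.** Use the nonnegative neurons
$$z_j=y_j+g_{\mathcal P}\quad(j\in\mathcal P),\qquad z_{\mathcal P}=\delta^{1/4}\sqrt{|\mathcal P|}\;g_{\mathcal P}.$$
The read-out subtracts $g_{\mathcal P}$ from each $z_j$ and applies $B^{-1}$. Its squared Frobenius norm is at most $\|B^{-1}\|_{\rm op}^2\,k(1+\sqrt\delta)$.

We have $\|\sum_{j\in\mathcal P}y_j\|_2\le\|B\|_{\rm op}\sqrt{|\mathcal P|}$ and $\sum_{\mathcal P}\sqrt{|\mathcal P|}\le k\sqrt\delta$. Hence
$$\mathbb E\|z\|^2/k\le1+\bar g^2+\sqrt\delta\,(\bar g^2+2\|B\|_{\rm op}\bar g).$$
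Rescale so that $\|W\|_F^2=k$, and use $L\sqrt\delta\to0$. ∎

#### A.2.4 Proof of disentanglement for light tails (Theorem 1)

**Upper bound.** Apply Lemma 3 with $B=I$. In case (i), $g_{\mathcal P}\le a$. In case (ii), $q\to\infty$ and $q=O(L^{1/p})$. Monotonicity gives $H(x)\ge Lx^2/q^2$ for $x>q$, so a union bound yields
$$\mathbb Eg_{\mathcal P}^2\le q^2+2e^L\int_q^\infty2xe^{-Lx^2/q^2}dx=q^2+\frac{2q^2}{L}=q^2+o(1).$$

**A general lower bound.** Use tail tilts for $|c|>c_0$, and take $A=\infty$. Let $\beta=1$ in case (i) and $\beta=1-2/p$ in case (ii). For $t<q$, bounded below by a positive constant, choose
$$t_j=t(1+u_j),\qquad 1+u_j=\min\{\|o_j\|_\infty^{-\beta},\,1.1\}.$$
Thus mixed neurons are probed more deeply, while $|c_{ji}|\le t$ always. Put $U=\sum_ju_jd_j$. Lemma 1 gives
$$\sum_j\mu_j\ge t(k+U)-\gamma\sqrt r\,\|h\|_2 .$$
Now use $\|\mu\|^2\ge2t\sum_j\mu_j-nt^2$ and $2t\gamma\sqrt r\|h\|_2\le2t^2\gamma^2r+\frac12\|h\|_2^2$. With (1) and (3), these give
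$$k\,\mathcal E(z)\ge k(1+t^2)-t^2r(1+2\gamma^2)+2t^2U+\|M-O\|_F^2+\tfrac12\|h\|_2^2. \tag{4}$$

The last three terms control entanglement. Let $Y=\sum_j(\|o_j\|^2-\|o_j\|_\infty^2)$. The total variance is at least $k$. Approximating $m_j$ by the largest entry of $o_j$ therefore shows that
$$k\operatorname{Ent}(z)\le\|h\|_2^2+2\|M-O\|_F^2+2Y .$$
At most $2r$ rows have $\|o_j\|^2<1/2$, and at most $16\|M-O\|_F^2$ rows have $\|m_j-o_j\|>1/4$. All other rows have $d_j\ge1/4$. Since $u_j\ge\frac\beta{10}(1-\|o_j\|_\infty^2)$,
$$Y\le40U/\beta+2r+16\|M-O\|_F^2 .$$
Substituting in (4),
$$\mathcal E(z)\ge1+t^2+c_*\operatorname{Ent}(z)-Ct^2(1+\gamma^2)\delta. \tag{5}$$

It remains to choose $t$ and bound $\gamma$. Put $J(c)=\log\mathbb Ef_c(\xi)^2$, so that $\log\mathbb E\phi_j^2=\sum_iJ(c_{ji})$. We have $J(c)\le Cc^2$ for $|c|\le c_0$, and $J(c)\le H(c)$ otherwise.

**Case (i).** Fix $t\in[a/2,a)$. Then $H$ is bounded on $0<|c|\le t$, so $J(c)\le C_tc^2$ there. By Lemma 2, $\gamma$ is bounded. In (5), let $\delta\to0$ and then $t\uparrow a$.

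For uniform factors, $a=\sqrt3$ and $e^{H(c)}=2a/(a-|c|)$. Each row has at most one entry with $|c_{ji}|>0.8a$, because $1.1/\sqrt2<0.8$. Hence $\gamma^2\le C/(a-t)$. Taking $t=a-\sqrt\delta$ in (5) gives the error $C\sqrt\delta$.

**Case (ii).** Take $\varepsilon=(\log L)^2/L$ and $t=(1-\varepsilon)q$. Then $t^2=q^2-o(1)$, and monotonicity gives $H(t)\le(1-\varepsilon)L$. For $|c|\le t$ it follows that
$$J(c)\le c^2\max\{C,\ (1-\varepsilon)L\,|c|^{p-2}/t^p\}.$$
Summing along a row,
$$\sum_iJ(c_{ji})\le\max\{Ct_j^2,\ (1-\varepsilon)L\,(1+u_j)^p\|o_j\|_\infty^{p-2}\}\le(1-\varepsilon)L$$
for large $L$. Here we used $t^2=o(L)$ and the choice of $\beta$. Lemma 2 now gives $t^2\gamma^2\delta\le CL^3e^{-(\log L)^2}\to0$, and (5) completes the proof. ∎

#### A.2.5 Proof of the lower bound and of the structure for heavier tails (Theorem 2)

The hypothesis implies that $\xi$ is unbounded on both sides. Chernoff's bound gives $I\le H$, so the convex function $I$ is finite and continuous. Jensen's inequality gives $I(c)\le\mathbb E[f_c\log f_c]$ for any tilt. Taking $f_c=1-c\psi$ shows that $\limsup_{c\to0}I(c)/c^2\le1/2$. Thus $R$ is upper semicontinuous on $[-\infty,\infty]$, and $X_*$ is nonempty and compact.

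**Lemma 4.** Let $Q$ be real-valued and continuous on $[-\infty,\infty]$, with $Q>R$. There are a tilt family and $\eta\in(0,1]$ such that
$$\log\mathbb Ef_c(\xi)^{1+\eta}\le\eta\,Q(c)\,c^2\qquad\text{for all }c\in\mathbb R,$$
and $\sup_{|c|\le T}\mathbb E[\xi^2f_c(\xi)]\le e^{o(T^2)}$ as $T\to\infty$.

**Proof.** *Small $c$.* Choose $\psi$ with $\mathbb E\psi^2<2Q(0)$. Taylor's theorem gives
$$\log\mathbb E(1-c\psi)^{1+\eta}\le\frac{\eta(1+\eta)\,c^2\,\mathbb E\psi^2}{2(1-c_0\|\psi\|_\infty)}\qquad(|c|\le c_0).$$
Fix $c_0$ small enough that this proves the claim for all sufficiently small $\eta$.

*Large $c$.* Choose $c_1>c_0$ with $H(c)\le Q(c)c^2$ for $|c|>c_1$, and use tail tilts there. They satisfy $\mathbb Ef_c^{1+\eta}\le e^{\eta H(c)}$.

For the second moment, consider $c>0$; the other side is the same. If $R(\infty)=0$, then $\mathbb E[\xi^2f_c]\le e^{H(c)}=e^{o(c^2)}$. If $R(\infty)>0$, then $e^{H(c)}\mathbb E[\xi^2;\xi\le-2c]\to0$, so $\mathbb E[\xi^2f_c]\le4c^2+o(1)$.

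*Intermediate $c$.* Let $\Lambda_\ell(\theta)=\log\mathbb E[e^{-\theta\xi};|\xi|\le\ell]$, and let $I_\ell$ be its Legendre transform. For large $\ell$ and $|c|\le c_1$, the supremum defining $I_\ell(c)$ is attained at a point $\theta(c)$ that is continuous in $c$. The density
$$f_c(\xi)=e^{-\theta(c)\xi-\Lambda_\ell(\theta(c))}\,\mathbf 1\{|\xi|\le\ell\}$$
has mean $-c$ and satisfies $\mathbb E[f_c\log f_c]=I_\ell(c)$.

As $\ell\to\infty$, $I_\ell(c)$ decreases to a limit $I_\infty(c)\ge I(c)$. The sets $\{\theta:\theta c-\Lambda_\ell(\theta)\ge I_\infty(c)\}$ are nonempty, compact and nested. Monotone convergence at a common point shows that $I_\infty(c)=I(c)$.

By Dini's theorem we can fix $\ell$ such that $I_\ell(c)<Q(c)c^2$ on $c_0\le|c|\le c_1$. On this range $\log f_c$ is uniformly bounded on the support of $f_c$. Therefore $\eta^{-1}\log\mathbb Ef_c^{1+\eta}\to I_\ell(c)$ uniformly as $\eta\to0$, and any sufficiently small $\eta$ works. The second moments are bounded for $|c|\le c_1$. ∎

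**Choice of probes.** It suffices to consider codes with $\mathcal E(z)\le2\rho^2$. Define
$$G(x)=\inf_y\{\kappa-R(y)+|\arctan x-\arctan y|\}.$$
This function is continuous on $[-\infty,\infty]$, satisfies $0\le G\le\kappa-R$, and is positive outside $X_*$.

Fix $\zeta\in(0,1)$, and let $\mathcal B$ be the set of rows $j$ with $\sum_iO_{ji}^2\,G(\rho O_{ji})\ge\zeta$. Choose $\lambda\in(0,1)$ such that
$$\sup_x|G((1+\lambda)x)-G(x)|\le\zeta/2,\qquad(1+\lambda)^2(\kappa-\zeta/4)<\kappa .$$
For fixed $\varepsilon\in(0,\zeta/4)$, apply Lemma 4 with $Q=\kappa+\varepsilon-G$. Take $T=2\rho$ and
$$t_j=(1+\lambda)\rho\quad(j\in\mathcal B),\qquad t_j=\rho\sqrt{\kappa/(\kappa+2\varepsilon)}\quad(j\notin\mathcal B).$$
In these two cases, $\sum_iQ(c_{ji})c_{ji}^2$ is at most $L(1+\lambda)^2(\kappa-\zeta/4)/\kappa$ and $L(\kappa+\varepsilon)/(\kappa+2\varepsilon)$ respectively. Both are at most $(1-2\tau)L$ for some fixed $\tau\in(0,1/2)$. Hence $\mathbb E\Pi_j^{1+\eta}\le e^{\eta(1-2\tau)L}$. Set the cap at $A=e^{(1-\tau)L}$.

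**Error terms.** Since $\mathbb E\phi_j^2\le A$, Lemma 2 and (1) give
$$\gamma\sqrt r\,\|h\|_2\le CkL^{3/2}e^{-\tau L/2}=o(k).$$
The cap also barely changes the means. We have $\omega_j^2\le(\Pi_j/A)^\eta$, and the factors remain independent under the density $\Pi_j$. So for any unit vector $v$,
$$|\mathbb E[(\Pi_j-\phi_j)\,v\cdot e]|^2\le\mathbb E[\Pi_j\omega_j^2]\;\mathbb E[\Pi_j(v\cdot e)^2]\le e^{-\eta\tau L}\,(T^2+e^{o(L)}).$$
Since $\sum_j\|m_j\|\le\sqrt n\,\|M\|_F=O(k\sqrt L)$, Lemma 1 gives $\sum_j\mu_j\ge\sum_jt_jd_j-o(k)$. Combining this with $\sum_j\mu_j\le\sqrt{nk\,\mathcal E(z)}$,
$$\frac{\sqrt{\mathcal E(z)}}{\rho}\ \ge\ \sqrt{\frac{\kappa}{\kappa+2\varepsilon}}\;\frac{\operatorname{tr}S}{k}+\frac\lambda k\sum_{j\in\mathcal B}d_j-o(1). \tag{6}$$
As $\operatorname{tr}S\ge k$ and $\varepsilon$ is arbitrary, $\mathcal E^*\ge(1-o(1))\rho^2$. The matching upper bound is proved in A.2.6.

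**Structure.** Suppose $\mathcal E(z)=(1+o(1))\rho^2$. Letting $\varepsilon\to0$ in (6), with $\zeta$ and $\lambda$ fixed, gives
$$\operatorname{tr}S=k+o(k),\qquad\sum_{j\in\mathcal B}d_j=o(k).$$
By (2), both $\|W-O^T\|_F^2$ and $\|S^{-1}-I\|_F^2$ are $o(k)$. The eigenvalues $s_i$ of $S$ therefore satisfy $\sum_i(1-s_i)_+\le\sum_i|s_i^{-1}-1|=o(k)$. Together with the trace estimate, this gives $\sum_i|s_i-1|\le\nu^2k$ for some positive $\nu\to0$.

At most $\nu k$ eigenvalues have $|s_i-1|>\nu$. Let $P$ project away $\mu$, $\ker W$ and the images under $O$ of the corresponding eigenvectors. Since $z-Oe=\mu+O(S-I)e+h$, we obtain $\mathbb E\|P(z-Oe)\|^2\le\nu^2k$. This proves (a).

Next,
$$\sum_j\big|d_j-\|o_j\|^2\big|=\sum_j|o_j^T(S-I)o_j|\le\sum_i|s_i-1|=o(k).$$
So $\sum_{j\in\mathcal B}\|o_j\|^2=o(k)$, and $\sum_{j,i}O_{ji}^2\,G(\rho O_{ji})\le\zeta n+o(k)$. Now $\zeta$ is arbitrary, and $G$ is bounded away from zero outside $V$. This proves (b). ∎

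#### A.2.6 Proof that pooling attains the bound in Theorem 2

By Lemma 3, we need a matrix $B$ with unit rows such that
$$\|B^{-1}\|_{\rm op}\to1,\qquad\|B\|_{\rm op}=O(\sqrt L),\qquad\|g_{\mathcal P}\|_2\le(1+o(1))\rho .$$
Pick $x_*\in X_*$. Replacing $\xi$ by $-\xi$ if necessary, assume $x_*\ge0$.

**Case $x_*=\infty$.** Take $B=I$. For any $\varepsilon>0$ and all large $s$, we have $\mathbb P(g_{\mathcal P}>s)\le2e^{L-(\kappa-\varepsilon)s^2}$. Integrating this tail gives the claim.

**Case $0<x_*<\infty$.** The function $\theta x_*-\Lambda(\theta)$ is upper semicontinuous and tends to $-\infty$ as $|\theta|\to\infty$. It therefore attains its maximum $I(x_*)>0$, at some $\theta>0$.

By the prime number theorem, choose $N\sim L/I(x_*)$ with $N-1$ prime. The incidence matrix $F$ of the projective plane of order $N-1$ is square, of size $N^2-N+1$. It has $N$ ones in each row and column, and
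$$FF^T=(N-1)I+\mathbf 1\mathbf 1^T .$$
Let $B$ be block diagonal, with as many blocks $F/\sqrt N$ as fit, followed by an identity block of size less than $N^2$. Then $\|B\|_{\rm op}\le\sqrt N$ and $\|B^{-1}\|_{\rm op}^2\le N/(N-1)$.

For a row in a projective block, Chernoff's bound gives
$$\mathbb P(-y_j>\sqrt N x_*+s)\le e^{-NI(x_*)-\theta\sqrt Ns}.$$
A union bound over a pool gives $e^{o(L)-\theta\sqrt Ns}$. These rows therefore contribute at most $\sqrt Nx_*+o(\sqrt L)=(1+o(1))\rho$ to $\|g_{\mathcal P}\|_2$. The identity rows satisfy $\mathbb P(-y_j>s)\le e^{\Lambda(\theta)-\theta s}$, so they contribute $O(\log N)=o(\rho)$.

**Case $x_*=0$.** Here $\rho=\sqrt{2L}$. Take $B$ orthogonal with $|B_{ji}|\le\sqrt{2/k}$, for example the discrete Hartley matrix. Given $\varepsilon>0$, split $e=\hat e+\tilde e$, where $\hat e_i$ is the centred version of $e_i\mathbf 1\{|e_i|\le\ell\}$ and $\ell$ is chosen so that $\operatorname{Var}\tilde e_i\le\varepsilon^2$. Bernstein's inequality gives
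$$\mathbb P(|(B\hat e)_j|>s)\le2\exp\Big(-\frac{s^2}{2+2\ell s/\sqrt k}\Big).$$
Since $L\le\log k$, the maximum of $|(B\hat e)_j|$ over a pool has $L^2$ norm at most $(1+o(1))\sqrt{2L}$.

For the remainder, symmetrise with independent random signs, which costs a factor $2$ in norm. Given $\tilde e$, each signed sum is sub-Gaussian with variance proxy $2\|\tilde e\|^2/k$. Hence
$$\mathbb E\max_{j\in\mathcal P}(B\tilde e)_j^2\le CL\,\mathbb E\|\tilde e\|^2/k\le CL\varepsilon^2$$
with $C$ absolute. Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

#### A.2.7 Proof that pooling beats splitting (Theorem 3)

Let $w_j$ be the columns of $W$, and call $\sum_j\|w_j\|\,\|z_j\|_2$ the *cost* of a code. By Cauchy–Schwarz it is at most $k\sqrt{\mathcal E(z)}$. Rescaling individual neurons achieves equality, so it suffices to compare costs. The factors are uniform on $[-\sqrt3,\sqrt3]$.

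**Disentangled codes.** Assign each neuron to the factor it depends on, and let $\mathcal J_i$ be the set assigned to $e_i$. Conditioning the read-out on $e_i$ gives
$$e_i-b_i'=\sum_{j\in\mathcal J_i}W_{ij}z_j$$
for a constant $b_i'$. Every $\mathcal J_i$ is nonempty, so at least $k-r$ of them are singletons.

For a singleton, $e_i-b_i'$ has constant sign. Thus $|b_i'|\ge\sqrt3$, and the neuron costs at least $\|e_i-b_i'\|_2\ge2$.

For any $i$, group the terms by sign to write $e_i-b_i'=Z^+-Z^-$ with $Z^\pm\ge0$. Then
$$1=\mathbb E[e_i(Z^+-Z^-)]\le\mathbb E[(e_i)_+Z^+]+\mathbb E[(-e_i)_+Z^-]\le(\|Z^+\|_2+\|Z^-\|_2)/\sqrt2 ,$$
so $\mathcal J_i$ costs at least $\sqrt2$. The total cost is therefore at least $2(k-r)+\sqrt2\,r$. This is attained by $k-r$ linear neurons and $r$ ON/OFF pairs.

**A strict improvement.** Since $0<r<k$, that code contains a linear neuron and an ON/OFF pair, which together cost $2+\sqrt2$. We re-encode their two factors $e\in\mathbb R^2$ with three neurons. Take unit vectors $w_1,w_2,w_3$ at angles of $120^\circ$, and put
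$$y_j=w_j\cdot e,\qquad z_j=\tfrac23\big(y_j-\min_ly_l\big).$$
Then $z\ge0$ and $\sum_jw_jz_j=e$. We have $\sum_jy_j=0$ and $\mathbb E\sum_jy_j^2=3$. By symmetry, $\mathbb E(\min y)^2=\mathbb E(\max y)^2\le3/2$. Hence $\mathbb E\|z\|^2\le\frac49(3+\frac92)=\frac{10}3$, and the cost is at most $\sqrt{10}<2+\sqrt2$.

**Large pools.** For a pool of $m$ factors, use
$$z_j=e_j-\min_le_l,\qquad z_0=\sqrt3+\min_le_l ,$$
with read-out $e_j=z_j+z_0-\sqrt3$. With probability $(m-1)/m$, the factor $e_j$ is not the minimum, and it is then uniform between the minimum and $\sqrt3$. This gives $\mathbb Ez_j^2=4(m-1)/(m+2)$. Also $\|w_0\|=\sqrt m$ and $\|z_0\|_2=O(1/m)$. The pool therefore costs
$$2m\sqrt{\frac{m-1}{m+2}}+O(m^{-1/2})=2m-3+O(m^{-1/2}).$$
Summing over $r$ pools of nearly equal size gives $k\sqrt{\mathcal E^*}\le2k-(3-o(1))r$. ∎
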